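# Interpolation consistency can cut through a convex cluster

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Interpolation Consistency Training (ICT) was designed to keep decision boundaries out of dense regions, and to do so better than random perturbations in high dimension. We prove that its objective fails at this even for uniform data on a convex body. For every ε > 0 and every large d, there is a convex body in $\mathbb R^d$ on which every halfspace with normal in a subspace of dimension proportional to d is ε-close to a confident classifier with ICT loss at most ε. Consequently, on two well-separated log-concave clusters, the ICT objective can select classifiers at chance level while Gaussian perturbations recover the clusters. The cause is an unexpected property of log-concave laws: a coordinate of each of two independent samples can be recovered from one convex combination of them, for any weight other than 1/2. We also prove that ICT does enforce the cluster assumption, with dimension-free constants, on Gaussian, smooth log-concave and independent-component clusters.

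## 1. Introduction

Semi-supervised learning rests largely on the *cluster assumption*, which asks that a classifier be constant on each dense, well-connected part of the data (Chapelle et al., 2006). Consistency regularization tries to impose this by penalizing changes of prediction under perturbations of unlabeled points.

ICT (Verma et al., 2022) replaces perturbations by interpolations, following mixup (Zhang et al., 2018). Its authors argue that this drives the boundary into low-density regions, and that interpolations remain effective in high dimension where random perturbations do not. They also observe that the method needs confident predictions, and they ask when it succeeds and when it fails. Their theorems concern classes with bounded derivatives. They do not decide whether a small ICT loss prevents a confident classifier from splitting a cluster.

The cleanest test is a convex cluster. Its density is constant, every interpolation stays inside it, and by the recently proved Kannan–Lovász–Simonovits (KLS) conjecture it has no bottleneck in any dimension. We show that ICT fails this test. There are convex bodies in $\mathbb R^d$ that a confident classifier can bisect with ICT loss

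$$O\big((\log\log d/\log d)^{1/3}\big).$$

The classifier works by *unmixing*. We construct a log-concave law for which a single point $\lambda X+(1-\lambda)Y$, with $\lambda\ne1/2$, almost determines the first coordinates of both $X$ and $Y$. At $\lambda=1/2$ this is impossible for every law, by symmetry.

Unmixing is also the only way to fail. We show that a confident classifier with small ICT loss must be nearly constant on any cluster that resists unmixing, and that many familiar distributions resist it in every dimension.

These results concern the population objective and not a particular optimizer. The bad bodies have very large dimension. They rule out a dimension-free guarantee for convex clusters, but they do not show that ICT fails on image benchmarks.

## 2. Interpolation consistency and unmixing

Let $U,U'$ be independent with law $P$ on $\mathbb R^d$, and put $Z_\lambda=\lambda U+(1-\lambda)U'$. As in the analysis of Verma et al. (2022), we consider two classes and omit the mean teacher. For a Borel function $f:\mathbb R^d\to[0,1]$, define

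$$\mathcal L_\lambda(f)=\mathbb E\big(f(Z_\lambda)-\lambda f(U)-(1-\lambda)f(U')\big)^2,\qquad \mathcal L(f)=\mathop{\mathbb E}_{\lambda\sim\mathrm{Beta}(\alpha,\alpha)}\mathcal L_\lambda(f).$$

Affine functions have zero loss, so confidence must be required separately. With the predicted label $\hat y=\mathbb 1\{f>1/2\}$, set

$$\kappa(f)=\mathbb E\big(f(U)-\hat y(U)\big)^2,\qquad \mathcal J(f)=\mathcal L(f)+\kappa(f).$$

Both terms are unchanged by an invertible affine change of coordinates.

If $f$ is confident, its target at $Z_\lambda$ is close to one of the values $0,\lambda,1-\lambda,1$. For $0<\lambda<1/2$ these are distinct. Matching the target therefore amounts to reading both labels from one mixed point.

To measure how hard this is, let $X,X'$ be independent with law $\mu$. Define the *mixing gap* $\gamma(\mu)$ as the largest number in $[0,1]$ such that

$$\mathbb E\operatorname{Var}\big(h(X)\mid tX+X'\big)\ge\gamma(\mu)\operatorname{Var}h(X)\tag{1}$$

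for all $h\in L^2(\mu)$ and $t\in[1/3,1/2]$. For a fixed $t$, the best constant is $1-\rho^2$, where $\rho$ is the maximal correlation between $X$ and $tX+X'$.

## 3. Theoretical analysis

Section 3.1 collects the results we cite. Section 3.2 shows that a positive mixing gap makes ICT enforce the cluster assumption. Section 3.3 constructs log-concave laws that can be unmixed, and Section 3.4 turns them into convex clusters that ICT cuts. Section 3.5 compares ICT with random perturbations.

### 3.1. Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences, and subscripts show dependence on parameters. A law is *isotropic* if it is centered with identity covariance. We use the following facts.

- **(F1)** Products and linear images of log-concave laws are log-concave. A log-concave variable $D$ with variance $s^2$ has density at most $1/s$ and fourth central moment at most $Cs^4$. If it is symmetric, then $\Pr(|D|\le x)\ge c\min(1,x/s)$. See Lovász and Vempala (2007).
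- **(F2)** An isotropic log-concave law $\mu$ on $\mathbb R^k$ has density at most $C_ke^{-|x|/C_k}$. If $B_1,B_2$ are at distance $\delta$, the complement of their union has mass at least $c_k\delta\,\mu(B_1)\mu(B_2)$ (Kannan et al., 1995; Lovász and Vempala, 2007).
- **(F3)** Every isotropic log-concave law satisfies $\operatorname{Var}h\le C\,\mathbb E|\nabla h|^2$. This is the KLS theorem (Bizeul et al., 2026; Song and Zhang, 2026; see Milman, 2026, for a short proof).
- **(F4)** For independent pairs $(X_i,Z_i)$, the maximal correlation between $(X_i)_i$ and $(Z_i)_i$ is the largest of the individual maximal correlations (Witsenhausen, 1975).
- **(F5)** If the Dirichlet form of a $\mu$-reversible Markov kernel satisfies $\mathcal E(\mathbb 1_B)\ge\phi\,\mu(B)\mu(B^c)$ for all $B$, then $\mathcal E(h)\ge c\phi^2\operatorname{Var}h$ for all $h$ (Lawler and Sokal, 1988).

### 3.2. Understanding ICT as unmixing

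We first bound the mixing gap. A law is *self-decomposable* if, for each $t\in(0,1)$, it is the law of $tX+R$, where $X$ has that same law and $R$ is independent of $X$. All Gaussians, including degenerate ones, have this property.

**Lemma 1.**

*(a) Affine maps do not decrease $\gamma$, and $\gamma(\mu_1\otimes\dots\otimes\mu_m)\ge\min_i\gamma(\mu_i)$.*

*(b) If $\mu$ is self-decomposable, then $\gamma(\mu)\ge1/2$.*

*(c) Let $X$ have Poincaré constant $C_P$, and let $V$ be independent of $X$ with Fisher information matrix at most $jI$. Then*

$$\mathbb E\operatorname{Var}(h(X)\mid tX+V)\ge\frac{\operatorname{Var}h(X)}{1+t^2C_Pj}.$$

*In particular, a log-concave $\mu$ has $\gamma(\mu)\ge c/\chi$, where $\chi$ is the largest eigenvalue of its Fisher information matrix in isotropic position.*

*(d) Every log-concave law on $\mathbb R^k$ has $\gamma\ge c_k$.*

**Proof.** (a) The mixture of two affine images is a function of the original mixture. Conditioning on less can only increase the left side of (1). The product statement is (F4).

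(b) We use the symmetry argument of Dembo et al. (2001). Write $X'=tX''+R$, so that $Z=tX+X'=t(X+X'')+R$. Then
$$2\,\mathbb E[h(X)\mid Z]=\mathbb E[h(X)+h(X'')\mid Z],$$
and the right side has variance at most $2\operatorname{Var}h$.

(c) We follow Johnson and Barron (2004). Let $g$ be smooth and bounded, with bounded gradient, and put $\bar g(x)=\mathbb Eg(tx+V)$. Integration by parts gives $\nabla\bar g(x)=-t\,\mathbb E[g(tx+V)S]$, where $S$ is the score of $V$. Since $\mathbb ES=0$, we get $|\nabla\bar g(x)|^2\le t^2j\operatorname{Var}g(tx+V)$. With $Z=tX+V$, the Poincaré inequality yields

$$\operatorname{Var}\mathbb E[g(Z)\mid X]\le t^2C_Pj\;\mathbb E\operatorname{Var}(g(Z)\mid X).$$

Such functions $g$ are dense in $L^2$, so the squared maximal correlation is at most $t^2C_Pj/(1+t^2C_Pj)$. The last claim follows from (F3) and the Cramér–Rao bound $\chi\ge1$.

(d) By (a), assume that $\mu$ is isotropic. Its density is unimodal along lines. By (F2), translating it by $v$ therefore changes it by at most $C_k|v|$ in total variation.

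Fix a set $B$, and let $\eta$ be the error of the Bayes rule for guessing $\mathbb 1_B(X)$ from $Z=tX+X'$. Let $B_1\subset B$ and $B_2\subset B^c$ consist of the points $x$ at which this rule errs with conditional probability below $1/4$. For $x\in B_1$ and $x'\in B_2$, the laws of $tx+X'$ and $tx'+X'$ differ by more than $1/2$. Hence $B_1$ and $B_2$ are at distance at least $c_k$.

The remaining points have mass at most $4\eta$. By (F2), $4\eta\ge c_k(\mu(B)\mu(B^c)-4\eta)$. Also $\eta\le2\,\mathbb E\operatorname{Var}(\mathbb 1_B(X)\mid Z)$. Now apply (F5) to the chain that draws $Z$ given $X$ and then redraws $X$ given $Z$. Its Dirichlet form is the left side of (1). □

Parts (a) and (d) give a universal gap for every linear mixture of independent log-concave sources, however many there are. We next connect the gap to ICT.

**Theorem 1.** *Let $P=\sum_kw_kP_k$. Suppose that $P_k$ is the law of $A_k+N_k$, where $A_k$ is arbitrary and $N_k\sim\mu_k$ is independent of it. Let $N_k'$ be an independent copy of $N_k$. Then every Borel $f$ satisfies*

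$$\sum_kw_k^2\,\gamma(\mu_k)\,\Pr\big[\hat y(A_k+N_k)\ne\hat y(A_k+N_k')\big]\le C_\alpha\,\mathcal J(f).$$

**Proof.** There is a $\lambda\in[1/4,1/3]$ with $\mathcal L_\lambda(f)\le C_\alpha\mathcal L(f)$. The numbers $0,\lambda,1-\lambda,1$ are at least $1/4$ apart. Round $f(Z_\lambda)$ to the nearest of them and read off the label that carries weight $\lambda$. This returns $\hat y(U)$ unless

$$|f(Z_\lambda)-\lambda\hat y(U)-(1-\lambda)\hat y(U')|\ge1/8.$$

By Markov's inequality, the error probability is at most $128(\mathcal L_\lambda(f)+\kappa(f))$.

Both points come from component $k$ with probability $w_k^2$. Condition on this event and on their two $A$-parts. Then $Z_\lambda$ is an invertible affine function of $tN_k+N_k'$, where $t=\lambda/(1-\lambda)\in[1/3,1/2]$. By (1), every rule errs with conditional probability at least $\gamma(\mu_k)\operatorname{Var}(\hat y(A_k+N_k)\mid A_k)$. The mean of this variance is half the disagreement probability. Summing over $k$ finishes the proof. □

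Thus ICT makes a confident classifier invariant to any additive nuisance with a positive gap, without being told its shape or scale. Taking $A_k=0$ gives the cluster assumption. If all gaps are at least $\gamma$ and all weights at least $w$, then $\hat y$ agrees with a labeling of the clusters up to error $C_\alpha\mathcal J(f)/(\gamma w)$. With $M$ clusters, the labeled data have only $2^M$ candidates left to choose from.

Small values of $\mathcal J$ do occur. Take two clusters whose first coordinates have means $\pm\Delta$ and variance one. The function $1/2+u_1/(2\Delta)$, clipped to $[0,1]$, has $\mathcal J\le C/\Delta^2$.

### 3.3. Unmixing log-concave vectors

Lemma 1 and the KLS theorem suggest that all log-concave laws have a universal gap. We now show that they do not.

The construction is a tree in which each coordinate is nearly a sum of products of its children. Estimates of the children give estimates of the parent. The observed mixture of the parents then removes part of the error. The next lemma shows that the net effect is a gain whenever the two weights differ.

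**Lemma 2.** *Let $a,b>0$ with $a^2+b^2=1$. Let $X,Y,\hat X,\hat Y$ be centered real random variables such that $(X,Y)$ has identity covariance and*

$$(X-\hat X,\;Y-\hat Y)=e\,(b,-a),$$

*where $e$ is uncorrelated with $\hat X$ and $\hat Y$. Put $v=\mathbb Ee^2\le1$. Let primes denote an independent copy, and let $R$ be the covariance of the centered vector*

$$(XX'-\hat X\hat X',\;YY'-\hat Y\hat Y').$$

*If $(\xi_1,\xi_2)$ is centered with covariance $R+\sigma^2I$, where $\sigma>0$, then*

$$\min_\theta\mathbb E\big[(b\xi_1-a\xi_2)-\theta(a\xi_1+b\xi_2)\big]^2\le v-\frac{(a-b)^2}{4}v^2+\sigma^2\Big(1+\frac1{a^2b^2}\Big).$$

**Proof.** The covariance of $(\hat X,\hat Y)$ and its cross-covariance with $(X,Y)$ both equal

$$\begin{pmatrix}1-b^2v&abv\\abv&1-a^2v\end{pmatrix}.$$

By independence of the two copies, $R$ is the identity minus the entrywise square of this matrix:

$$R=\begin{pmatrix}2b^2v-b^4v^2&-a^2b^2v^2\\-a^2b^2v^2&2a^2v-a^4v^2\end{pmatrix}.$$

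If $v=0$, the minimum is $\sigma^2$, so assume $v>0$. With $\nu=(a,b)^\top$, direct calculation gives

$$\det R=a^2b^2v^2(4-2v),\qquad \operatorname{tr}R\le2v,$$

$$\nu^\top R\nu=a^2b^2v\big(4-(a+b)^2v\big)\ge2a^2b^2v.$$

The vectors $(a,b)$ and $(b,-a)$ are orthonormal, so the minimum equals

$$\frac{\det(R+\sigma^2I)}{\nu^\top R\nu+\sigma^2}\le\frac{\det R}{\nu^\top R\nu}+\frac{\sigma^2\operatorname{tr}R}{\nu^\top R\nu}+\sigma^2.$$

The middle term is at most $\sigma^2/(a^2b^2)$. Since $(a+b)^2=2-(a-b)^2$, the first term is

$$v\Big(1-\frac{(a-b)^2v}{4-(a+b)^2v}\Big)\le v-\frac{(a-b)^2}4v^2.\qquad\square$$

The coefficient of $v$ in this bound is exactly one, so the whole gain is of second order. The construction must therefore lose very little at each level. Below, $x_0$ denotes the first coordinate of $x$, which we call its *root*.

**Theorem 2.** *For every sufficiently large integer $K$, there are a dimension $K\le n\le K^{CK}$ and a convex function $\psi:\mathbb R^n\to[0,\infty)$ with $\psi(0)=0$, such that the probability law $\mu\propto e^{-\psi}$ has the following properties.*

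1. *The root has variance one, and some diagonal sign matrix $T$ preserves $\psi$ and negates the root.*
2. *Let $X,Y\sim\mu$ be independent, let $\lambda\in[1/(2K),1/2)$, and put $Z=\lambda X+(1-\lambda)Y$. There are polynomials $p_\lambda,q_\lambda$ with*

$$\mathbb E(p_\lambda(Z)-X_0)^2+\mathbb E(q_\lambda(Z)-Y_0)^2\le\frac{C}{K(1-2\lambda)^2}.$$

**Proof.** Put $\sigma=K^{-2}$ and $N=8K^8$.

*Construction.* We build laws $\mu_k\propto e^{-\psi_k}$ on $\mathbb R^{n_k}$ for $0\le k\le K$. Each will satisfy $\psi_k\ge0$, $\psi_k(0)=0$, property 1, and

$$\psi_k(x)-\tfrac\sigma4x_0^2\ \text{ is convex}.\tag{2}$$

Start with $n_0=1$ and $\psi_0(x)=x^2/2$.

Given $\mu_k$, take $2N$ independent samples $x^{(i)},x'^{(i)}$ from it, and call them the children. Let $\xi$ be an independent Laplace variable of variance one, and set

$$\Phi=\frac1{\sqrt N}\sum_{i=1}^Nx_0^{(i)}x_0'^{(i)},\qquad t=\Phi+\sigma\xi.$$

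The joint law $\tilde\mu$ of $t$ and the children has potential

$$\tilde\psi=\sum_i\big[\psi_k(x^{(i)})+\psi_k(x'^{(i)})\big]+\frac{\sqrt2}{\sigma}|t-\Phi|.$$

To see that $\tilde\psi$ is convex, note that

$$|t-\Phi|+\frac1{2\sqrt N}\sum_i\Big[(x_0^{(i)})^2+(x_0'^{(i)})^2\Big]=\max_\pm\Big\{\pm t+\frac1{2\sqrt N}\sum_i\big(x_0^{(i)}\mp x_0'^{(i)}\big)^2\Big\}$$

is convex. Our parameters satisfy $\sqrt2/(2\sigma\sqrt N)=\sigma/4$. Hence $\tilde\psi$ is $\sqrt2/\sigma$ times this function plus $2N$ functions of the form (2).

Negating $t$ and applying the sign matrix of $\mu_k$ to every $x'^{(i)}$ preserves $\tilde\psi$. So $t$ is symmetric and log-concave, with variance $1+\sigma^2$. By (F1), $\mathbb Et^4\le C$.

To restore (2), multiply $\tilde\mu$ by $e^{-\sigma t^2/2}$ and normalize. The normalizing constant is at least $1-\sigma$, so

$$\text{the tilted law is at most }(1-\sigma)^{-1}\tilde\mu.\tag{3}$$

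Under the tilted law, $t$ has variance

$$s^2\ge\mathbb E_{\tilde\mu}\big[t^2(1-\sigma t^2/2)\big]\ge1-C\sigma\ge1/2.$$

Let $\mu_{k+1}$ be the tilted law, with $x_0=t/s$ as its root. Its potential is $\tilde\psi+\sigma s^2x_0^2/2$, which has all the required properties. Since $n_{k+1}=2Nn_k+1$, the law $\mu=\mu_K$ has dimension between $K$ and $K^{CK}$.

*Decoding.* Let $(a,b)$ be the unit vector proportional to $(\lambda,1-\lambda)$. Then

$$(a-b)^2\ge(1-2\lambda)^2,\qquad (ab)^{-2}\le8K^2.$$

For independent $X,Y\sim\mu_k$, rescale the observation to $Z=aX+bY$, and put $W=bX_0-aY_0$. Since $X_0=aZ_0+bW$ and $Y_0=bZ_0-aW$, it suffices to estimate $W$.

We construct a polynomial estimate $\hat W$ of $W$ at each level, starting with $\hat W=0$ at level zero. At every level we finish by replacing the estimate with the $L^2$ projection of $W$ onto the span of $1$, $Z_0$ and that estimate. This does not increase the error. It makes $e=W-\hat W$ orthogonal to $1$, $Z_0$ and $\hat W$, with $v_k:=\mathbb Ee^2\le1$. Thus $X_0,Y_0$ and

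$$\hat X=aZ_0+b\hat W,\qquad \hat Y=bZ_0-a\hat W$$

satisfy the hypotheses of Lemma 2. The sum of their mean squared errors is $v_k$.

To pass to level $k+1$, first draw both samples from the untilted law $\tilde\mu$, and write $t_X,t_Y$ for their new coordinates. Their children are independent. Apply the level-$k$ decoder to each child block of the mixture, and form

$$\hat\Phi_X=\frac1{\sqrt N}\sum_i\hat X^{(i)}\hat X'^{(i)},\qquad \hat\Phi_Y=\frac1{\sqrt N}\sum_i\hat Y^{(i)}\hat Y'^{(i)}.$$

The errors $\xi_1=t_X-\hat\Phi_X$ and $\xi_2=t_Y-\hat\Phi_Y$ are centered with covariance $R+\sigma^2I$. The combination $a\xi_1+b\xi_2$ is observed, because $at_X+bt_Y$ is a coordinate of the mixture. By Lemma 2, for a suitable $\theta$ the polynomial

$$b\hat\Phi_X-a\hat\Phi_Y+\theta(a\xi_1+b\xi_2)$$

estimates $bt_X-at_Y$ with mean squared error at most $v_k-(a-b)^2v_k^2/4+9K^{-2}$.

Use the same polynomial under the tilted law, and divide it by $s$. By (3), the error grows by a factor of at most $(1-\sigma)^{-2}s^{-2}\le1+C\sigma$. With $\beta=(1-2\lambda)^2/4$, we obtain a universal $C_1$ such that

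$$v_{k+1}\le v_k-\beta v_k^2+C_1K^{-2}.\tag{4}$$

*Solving the recursion.* The sequence $u_k=v_k-C_1kK^{-2}$ is nonincreasing by (4). If $u_K>0$, then all its terms are positive and $u_{k+1}\le u_k-\beta u_k^2$. This gives $1/u_{k+1}\ge1/u_k+\beta$, and so $u_K\le1/(\beta K)$. In either case,

$$v_K\le\frac1{\beta K}+\frac{C_1}K.\qquad\square$$

Theorem 2 determines the worst case exactly. The supremum, over log-concave laws in all dimensions, of the maximal correlation between $X$ and $\lambda X+(1-\lambda)Y$ equals **1 for every $\lambda\in(0,1)\setminus\{1/2\}$**. At $\lambda=1/2$ it equals $1/\sqrt2$ (Dembo et al., 2001).

### 3.4. On convex clusters

A classifier is not told $\lambda$, and the law in Theorem 2 is not uniform. Additional coordinates remove both differences.

**Lemma 3.** *For every sufficiently large $K$, there are a convex body $B\subset\mathbb R^{n'}$ with $n'\le K^{CK}$ and Borel functions $\hat\lambda,\hat x,\hat y_0$ on $\mathbb R^{n'}$, with $\hat\lambda\in[0,1/2]$, having the following properties. Let $X,Y$ be independent and uniform on $B$, and put $Z=\lambda X+(1-\lambda)Y$.*

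1. *The root $X_0$ is symmetric, with variance between $c$ and $2$.*
2. *For $\lambda\in[0,1/2]$, we have $\Pr(|\hat\lambda(Z)-\lambda|\ge1/K)\le C/K$.*
3. *For $\lambda\in[1/K,\,1/2-K^{-1/2}]$, the errors $\hat x(Z)-X_0$ and $\hat y_0(Z)-Y_0$ are centered, with variance at most $C/(K(1-2\lambda)^2)$.*

**Proof.** Take $\mu$ and $n$ from Theorem 2, and put $\delta=1/(4Kn)$. Append $m=\lceil8K^3\delta^{-4}\rceil$ independent standard Gaussian coordinates to $\mu$. We first work with this product law.

*Estimating the weight.* The mean square $\hat s$ of the Gaussian coordinates of $Z$ has expectation $1/2+2(1/2-\lambda)^2$ and variance at most $2/m$. Clip $1/2-\sqrt{(\hat s-1/2)_+/2}$ to $[0,1/2]$, and round it to a grid of mesh at most $\delta/2$. Call the result $\hat\lambda$. Chebyshev's inequality and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ give

$$\Pr(|\hat\lambda-\lambda|>\delta)\le8/(m\delta^4)\le K^{-3}.$$

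Moreover, $\hat\lambda$ is independent of the $\mu$-parts of $X$ and $Y$.

*Decoding with the estimated weight.* In this paragraph $X,Y,Z$ denote the $\mu$-parts. Let $\lambda$ be as in property 3, and let $|\lambda'-\lambda|\le\delta$. Then Theorem 2 applies at $\lambda'$, and $1-2\lambda'\ge(1-2\lambda)/2$. We can write

$$e^{-1/n}Z=\lambda'(s_1X)+(1-\lambda')(s_2Y),\qquad s_1,s_2\in[e^{-2/n},1].$$

By Lemma 4(a) in Appendix A, the law of $(s_1X,s_2Y)$ is at most $e^4\mu\otimes\mu$. Also $1-s_i\le2/K$. Therefore $p_{\lambda'}(e^{-1/n}Z)$ estimates $X_0$ with mean squared error at most $C/(K(1-2\lambda)^2)$.

Define $\hat x$ by clipping $p_{\hat\lambda}(e^{-1/n}Z)$ to $[-K,K]$, using zero where $p_{\hat\lambda}$ is undefined. Clipping costs a constant factor and an additive term $C\,\mathbb EX_0^4/K^2$. The event $|\hat\lambda-\lambda|>\delta$ contributes at most $C/K$. Define $\hat y_0$ in the same way from $q_{\hat\lambda}$.

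*Passing to a convex body.* Apply Lemma 4(b) to the product law, and let the three functions ignore the new coordinates. All probabilities and mean squared errors grow by a factor of at most four. The root has density at most two and variance at most two, which gives the variance bounds in property 1.

The matrix $T$, extended by the identity, preserves $B$. Finally, replace $\hat x(z)$ by $(\hat x(z)-\hat x(Tz))/2$, and do the same for $\hat y_0$. This centers the errors and, by convexity, does not increase their second moments. □

We can now prove the main result.

**Theorem 3.** *Let $K$ be sufficiently large and let $d\ge K^{CK}$. There are a convex body in $\mathbb R^d$, with uniform law $P$, and a subspace $E$ of dimension at least $\lfloor d/K^{CK}\rfloor$ with the following property. For every halfspace $H$ with normal in $E$, there is a Borel $f:\mathbb R^d\to[0,1]$ such that*

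$$P(f\ne\mathbb 1_H)\le\frac CK,\qquad \mathcal L_\lambda(f)\le\frac{C}{\big(K(1-2\lambda)^2\big)^{1/3}}\quad\text{for all }\lambda\ne\tfrac12.$$

*Consequently $\mathcal J(f)\le C_\alpha K^{-1/3}$. If the boundary of $H$ contains the origin, it bisects the body and has the largest area among all parallel sections.*

**Proof.** Let $r=\lfloor d/n'\rfloor$, and take the body $B^r\times[-1,1]^{d-rn'}$. Let $E$ be spanned by the $r$ root directions, and write $u_E$ for the vector of roots of $u$. Then $\mathbb 1_H(u)=h(u_E)$, where $h(w)=\mathbb 1\{\langle\theta,w\rangle>\tau\}$ and $|\theta|=1$.

The variable $\langle\theta,U_E\rangle$ is symmetric and log-concave, so its density is largest at zero. This proves the last claim. By (F1) and Lemma 3, that density is at most $C$. Splitting at distance $v^{1/3}$ from the threshold shows that, for any random vector $V$,

$$\mathbb E\langle\theta,V-U_E\rangle^2\le v\quad\Longrightarrow\quad\Pr\big(h(V)\ne h(U_E)\big)\le Cv^{1/3}.\tag{5}$$

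Apply $\hat x$ and $\hat y_0$ to each of the $r$ blocks of $z$ to obtain vectors $\hat X(z),\hat Y(z)\in\mathbb R^r$. Compute $\hat\lambda(z)$ from the first block. Define

$$f(z)=\begin{cases}h(z_E),&\hat\lambda(z)<2/K,\\ \hat\lambda(z)\,h(\hat X(z))+(1-\hat\lambda(z))\,h(\hat Y(z)),&\text{otherwise.}\end{cases}$$

Property 2 of Lemma 3 at $\lambda=0$ gives $P(f\ne\mathbb 1_H)\le C/K$. Hence $\kappa(f)\le C/K$. At an additional cost of $C/K$, we may also replace the ICT target by $\lambda h(U_E)+(1-\lambda)h(U'_E)$.

By symmetry, assume $\lambda<1/2$. The claimed bound is trivial if $\lambda>1/2-K^{-1/2}$, so suppose otherwise. Outside an event of probability $C/K$ we have $|\hat\lambda(Z_\lambda)-\lambda|<1/K$, and there are two cases.

- If $\hat\lambda<2/K$, then $\lambda<3/K$. The mixed point is close to $U'$, since $\mathbb E\langle\theta,(Z_\lambda)_E-U'_E\rangle^2\le C/K^2$. By (5), this case contributes at most $CK^{-2/3}$.
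- If $\hat\lambda\ge2/K$, then $\lambda\ge1/K$. The decoding errors of different blocks are independent and centered. Therefore the errors of $\hat X$ and $\hat Y$ in direction $\theta$ have variance at most $C/(K(1-2\lambda)^2)$. By (5), this case contributes at most $C(K(1-2\lambda)^2)^{-1/3}+K^{-2}$.

This proves the bound on $\mathcal L_\lambda$. The bound on $\mathcal J$ follows because $|1-2\lambda|^{-2/3}$ is integrable under $\mathrm{Beta}(\alpha,\alpha)$. □

Taking $K$ of order $\log d/\log\log d$ gives the rate stated in the introduction. Fixing $K$ instead gives $\dim E\ge c_{\alpha,\varepsilon}d$ with $\mathcal J\le\varepsilon$. On a single Gaussian cluster, Theorem 1 leaves only the two constant labelings. On a single convex cluster, ICT can leave a family of halfspaces whose VC dimension is proportional to $d$.

The function $f$ is explicit. It consists of one pass up each tree for every grid value of the weight, so a circuit of size polynomial in $d$ computes it using sums, products and comparisons.

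The exclusion of $\lambda=1/2$ is necessary. At that weight no log-concave cluster has a cheap balanced linear cut, whatever function is used at the mixed points.

**Proposition 1.** *Let $X,Y$ be independent with a log-concave density, and let $H$ be a halfspace of mass $p$. Every Borel $g$ satisfies*

$$\mathbb E\Big(g\big(\tfrac{X+Y}2\big)-\tfrac12\big(\mathbb 1_H(X)+\mathbb 1_H(Y)\big)\Big)^2\ge c\,\big(p(1-p)\big)^{5/2}.$$

**Proof.** Choose coordinates with $H=\{x_0>0\}$ and $\operatorname{Var}X_0=1$. Put $S=X+Y$ and $D=X_0-Y_0$. Given $S$, the variable $D$ is symmetric and log-concave. Its conditional standard deviation $\varsigma$ satisfies $\mathbb E\varsigma^2=2$.

The target equals $1/2$ if $|D|>|S_0|$, and equals $\mathbb 1\{S_0>0\}$ otherwise. Let $q=\Pr(|D|>|S_0|\mid S)$. Then $\mathbb Eq=2p(1-p)$, and the loss $\ell$ is at least $\mathbb E[q(1-q)]/4$.

For $\delta<c$, (F1) shows that $1-q\le\delta$ forces $|S_0|\le C\delta\varsigma$. Splitting at $\varsigma=\delta^{-1/3}$ bounds the probability of this event by $C\delta^{2/3}$. Hence

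$$2p(1-p)\le4\ell/\delta+C\delta^{2/3}.$$

Choose $\delta$ to be a small multiple of $(p(1-p))^{3/2}$. □

### 3.5. On random perturbations

We finish with a learning problem on which random perturbations succeed and interpolations fail.

Let $Q$ be the uniform law on a body from Theorem 3, placed in isotropic position, with $K\to\infty$ as $d\to\infty$. Fix $\Delta>0$. Draw a uniform label $y\in\{0,1\}$, and then draw

$$U\sim Q\otimes\mathcal N\big((2y-1)\Delta,\,1\big).$$

The two clusters are log-concave with identity covariance, and their means are $2\Delta$ apart. To exclude constant solutions, call $f$ *balanced* if $P(\hat y=1)\in[1/3,2/3]$. For an independent standard Gaussian vector $G$, define the perturbation loss

$$\mathcal R(f)=\Pr\big(\hat y(U)\ne\hat y(U+G)\big).$$

**Theorem 4.** *Let $\eta\ge0$.*

*(a) If $f$ is within $\eta$ of the infimum of $\mathcal J$ over balanced functions, then*

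$$\big|\Pr(\hat y(U)\ne y)-\tfrac12\big|\le C_{\alpha,\Delta}\big(K^{-1/3}+\eta\big).$$

*(b) If $f$ is balanced and within $\eta$ of the infimum of $\mathcal R$ over balanced functions, then, after possibly exchanging the two labels,*

$$\Pr(\hat y(U)\ne y)\le C\big(e^{-\Delta^2/4}+\eta\big).$$

**Proof.** (a) A central cut from Theorem 3, ignoring the last coordinate, is balanced. So $\mathcal J(f)\le C_\alpha K^{-1/3}+\eta$.

Let $N$ be a standard Gaussian variable, and put

$$q_\pm(x)=\Pr\big(\hat y(x,\pm\Delta+N)=1\big),\qquad m_\pm=\min(q_\pm,1-q_\pm).$$

Apply Theorem 1 with a single component, whose nuisance is the Gaussian in the last coordinate. Lemma 1(b) and $m_\pm\le2q_\pm(1-q_\pm)$ give $\mathbb E_Q(m_++m_-)\le C_\alpha\mathcal J(f)$.

The two Gaussians overlap in mass $\omega=2\Pr(N>\Delta)$, so $|q_+-q_-|\le1-\omega$. If $q_+$ and $q_-$ lie on the same side of $1/2$, then $|q_+-q_-|\le m_++m_-$. Otherwise $m_++m_-=1-|q_+-q_-|\ge\omega$. In both cases,

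$$|q_+-q_-|\le(m_++m_-)/\omega.$$

The accuracy of $\hat y$ is $1/2+\mathbb E_Q(q_+-q_-)/2$, which proves the claim.

(b) The classifier given by the sign of the last coordinate is balanced and has $\mathcal R\le4e^{-\Delta^2/4}$. By (F3), each cluster has Poincaré constant at most $C$. Lemma 1(c), with $V=G$ and $t=1$, then bounds the variance of $\hat y$ on either cluster by $C\mathcal R(f)$. Thus $\hat y$ agrees with a labeling of the two clusters up to error $C(e^{-\Delta^2/4}+\eta)$. If this bound is below $1/3$, balance forces the two cluster labels to differ. Otherwise the claim is trivial. □

However far apart the clusters are, the ICT objective selects classifiers near chance level once the dimension is large enough. If $Q$ is replaced by a Gaussian or a cube, Theorem 1 shows that its balanced minimizers have error at most $C_\alpha/\Delta^2$. The difference lies entirely in the shape of the clusters, since their first two moments are the same.

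## 4. Related work

Guarantees under the cluster assumption were obtained for density-based methods by Rigollet (2007). The closest result to Theorem 1 is due to Wei et al. (2021). They prove that consistency over a prescribed neighborhood recovers the classes when each class expands, and they note that their analysis extends to log-concave clusters. Theorem 4(b) is a statement of that kind. Theorem 1 derives the corresponding conclusion from the ICT loss, with no prescribed neighborhood. Theorem 3 shows that isoperimetry, even together with convexity, is insufficient for ICT. Frei et al. (2022) analyze self-training of linear classifiers on mixture models.

Analyses of mixup have mostly treated the supervised loss, through its regularizing effect (Carratino et al., 2022; Zhang et al., 2021) or its sample complexity for linear classifiers (Oh and Yun, 2023). Chidambaram et al. (2022) describe its minimizers through the segments that pass near a point. When segments do not meet, the loss constrains little. Our example has a different cause, since it is a full-dimensional population in which each interior point lies on a continuum of segments. Our results do not contradict the generalization bounds of Verma et al. (2022), which assume bounded derivatives of all orders.

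Maximal correlation for sums with equal weights was studied by Dembo et al. (2001) and Johnson (2020). The arguments in Lemma 1 are classical, and part (d) is the usual conductance argument. Appending a coordinate that nearly equals a normalized sum over many independent copies is the suspension device used in the KLS proof of Bizeul et al. (2026). Recursion (4) resembles state evolution for message passing (Donoho et al., 2009). The new steps are iterating a bilinear suspension and finding that unequal weights make the estimation error decrease. We know of no earlier example of unmixing for identically distributed log-concave vectors.

## 5. Conclusion

For a confident classifier, interpolation consistency tests whether labels can be recovered from a mixture. This enforces the cluster assumption in every dimension on clusters with a mixing gap. It is nevertheless different from low-density separation: it can accept the densest cut of a convex body and prefer it to a wide valley between two clusters.

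Two questions remain open. We do not know whether the mixing gap of a log-concave law can decay faster than a power of $1/\log d$. We also do not know whether Proposition 1 extends from halfspaces to all measurable sets. If it does, placing an atom of the mixing distribution at $1/2$ would protect every convex cluster.

## Appendix A. Additional lemmas

The following standard facts were used in Lemma 3.

**Lemma 4.** *Let $\mu\propto e^{-\psi}$ be a probability law on $\mathbb R^n$, where $\psi$ is finite, convex and nonnegative, with $\psi(0)=0$.*

*(a) If $X\sim\mu$ and $0<s\le1$, the law of $sX$ is at most $s^{-n}\mu$.*

*(b) For some integer $j\le Cn^2$, the uniform law on the convex body*

$$\{(x,z)\in\mathbb R^n\times\mathbb R^j:\ |z|+\psi(x)/j\le1\}$$

*has $x$-marginal at most $2\mu$.*

**Proof.** Part (a) follows from $\psi(x/s)\ge\psi(x)$.

For (b), the inequality $\psi(x/2)\le\psi(x)/2$ gives $\mathbb E_\mu e^{\psi/2}\le2^n$, and hence $\mathbb E_\mu\psi^2\le Cn^2$. Take $j=\lceil2\,\mathbb E_\mu\psi^2\rceil$. The marginal density is proportional to $(1-\psi/j)_+^j$, and

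$$e^{-\psi}(1-\psi^2/j)\le(1-\psi/j)_+^j\le e^{-\psi}.$$

The left inequality follows from $e^{\psi/j}\ge1+\psi/j$ and Bernoulli's inequality when $\psi\le j$, and is trivial otherwise. It shows that the normalizing constant is at least half that of $\mu$. The right inequality then gives the claim. □

## References

- Bizeul, P., Klartag, B., and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Carratino, L., Cissé, M., Jenatton, R., and Vert, J.-P. (2022). On mixup regularization. *JMLR*, 23.
- Chapelle, O., Schölkopf, B., and Zien, A. (2006). *Semi-Supervised Learning*. MIT Press.
- Chidambaram, M., Wang, X., Hu, Y., Wu, C., and Ge, R. (2022). Towards understanding the data dependency of mixup-style training. *ICLR*.
- Dembo, A., Kagan, A., and Shepp, L. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7.
- Donoho, D., Maleki, A., and Montanari, A. (2009). Message-passing algorithms for compressed sensing. *PNAS*, 106.
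- Frei, S., Zou, D., Chen, Z., and Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
- Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. arXiv:1905.11913.
- Johnson, O., and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 129.
- Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13.
- Lawler, G., and Sokal, A. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*, 309.
- Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.
- Milman, E. (2026). Presenting a simple proof of the KLS theorem via the moment map. arXiv:2612.30976.
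- Oh, J., and Yun, C. (2023). Provable benefit of mixup for finding optimal decision boundaries. *ICML*.
- Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR*, 8.
- Song, Z., and Zhang, X. (2026). An O(1) bound for the KLS constant. arXiv:2610.01447.
- Verma, V., Kawaguchi, K., Lamb, A., Kannala, J., Solin, A., Bengio, Y., and Lopez-Paz, D. (2022). Interpolation consistency training for semi-supervised learning. *Neural Networks*, 145. arXiv:1903.03825.
- Wei, C., Shen, K., Chen, Y., and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28.
- Zhang, H., Cissé, M., Dauphin, Y., and Lopez-Paz, D. (2018). mixup: Beyond empirical risk minimization. *ICLR*.
- Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A., and Zou, J. (2021). How does mixup help with robustness and generalization? *ICLR*.
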